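\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
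\newcommand{\wtO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\bar d}
\newcommand{\kbar}{\bar\kappa}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\pre}{\triangleright}

\title{\bf Multi-Group Learning with Optimal Sample and Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-group learner returns one predictor whose risk on each of many
overlapping groups is close to that of the best hypothesis for the group.
For group and hypothesis classes of total VC dimension $d$,
\citet{okoroafor2026multigroup} recently showed that $\wtO(d/\varepsilon^2)$
samples and an empirical risk minimization (ERM) oracle over
group--hypothesis pairs suffice for probability-weighted excess risk
$\varepsilon$.  That algorithm makes $\wtO(d^2/\varepsilon^4)$ oracle calls,
and its output is equally large.  We determine how many calls are needed.  At
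any fixed confidence, $O(d/\varepsilon^2)$ samples and $O(1/\varepsilon)$
calls to the same oracle suffice, with no logarithmic factor in either bound.
The output is a random suffix of one decision list with $O(1/\varepsilon)$
rules.  Both bounds are optimal up to constants: the first meets the known
lower bound, and we prove that about $1/(2\varepsilon)$ calls are necessary
with any number of samples.  A second algorithm comes arbitrarily close to
this constant $1/2$.  It uses $O(d\log^2(2/\varepsilon)/\varepsilon^2)$
samples and returns a deterministic predictor on an arbitrary input space.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A bank that screens transactions for fraud serves customers who differ in
age, country, and spending habits.  A screening model that is accurate
overall can be poor for young customers abroad, although a model of the same
form fitted to those customers would serve them well.  Each customer falls
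into many such segments, so the bank cannot deploy the best model for every
segment.  It needs one predictor that is good for all of them, and it pays
for every model that it trains along the way.

This is the problem of multi-group learning
\citep{rothblum2021,tosh2022}.  We are given a class $\cG$ of groups
$g:\cX\to\{0,1\}$, a class $\cH$ of hypotheses $h:\cX\to\{-1,+1\}$, a loss
$\ell$, and independent copies of a labeled example $(X,Y)$.  The aim is a
predictor $Q$, not necessarily in $\cH$, whose \emph{multi-group excess risk}
\begin{equation}
  \label{eq:goal}
  \Err(Q)=\sup_{g\in\cG,\,h\in\cH}\
  \E\Bigl[g(X)\bigl(\ell(Q(X),Y)-\ell(h(X),Y)\bigr)\Bigr]
\end{equation}
is at most $\varepsilon$.  When the classes are too large to enumerate, the
learner reaches them through an oracle for weighted empirical risk
minimization (ERM) over pairs $(g,h)$.

Such a learner has three costs.  It consumes \emph{samples}.  It makes
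\emph{oracle calls}, each of which stands for a full training run.  And it
leaves behind a \emph{predictor} that must be stored and evaluated, and that
one would like to be small and deterministic.

Existing algorithms do well on the first cost or on the other two.  Let $d$
be the sum of the VC dimensions of $\cG$ and $\cH$.  The \textsc{Prepend}
algorithm of \citet{tosh2022}, found independently by
\citet{globusharris2022}, makes $O(1/\varepsilon)$ calls and returns a short
decision list, but its guarantee requires $\wtO(d/\varepsilon^3)$ samples.
\citet{okoroafor2026multigroup} reduced the samples to
$\wtO(d/\varepsilon^2)$ and proved that $\Omega(d/\varepsilon^2)$ are
necessary.  The price is $\wtO(d^2/\varepsilon^4)$ calls and as many stored
pairs, and the deterministic version of that algorithm relies on a computable
order on $\cX$ and on stored sample points.  Three questions arise, of which
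the first and third are posed in Section~6 of that paper.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \emph{How few oracle calls, and how small a predictor, are compatible
  with the optimal number of samples?}
\item \emph{Can an oracle-based learner meet the sample lower bound up to a
  constant factor?}
\item \emph{Can a nearly sample-optimal oracle-based learner return a
  deterministic predictor without an order on the inputs?}
\end{enumerate}

We show that the costs need not be traded against each other.  At fixed
confidence, one algorithm uses $O(d/\varepsilon^2)$ samples, makes
$O(1/\varepsilon)$ calls, and stores $O(1/\varepsilon)$ pairs, and no learner
can improve the order of the samples or of the calls.  This answers the first
two questions.  A second algorithm answers the third, with an asymptotically
exact number of calls.

\subsection{Main results}
\label{sec:results}

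Our setting is that of \citet{okoroafor2026multigroup}.  The classes have VC
dimensions at most $d_G$ and $d_H$, the learner knows $d=d_G+d_H\ge1$, and
$\ell:\{-1,+1\}^2\to[0,1]$ is any loss.  The distribution of the examples is
arbitrary and unknown.  The learner has the weighted ERM oracle over pairs
used in that paper, which we call the \emph{pair oracle}
(Definition~\ref{def:oracle}).  A randomized predictor draws a new label at
every query, and~\eqref{eq:goal} averages over this draw.  Predictions must
be computed without further oracle calls.

A \emph{decision list} is a sequence of pairs $(g,h)$ followed by a default
label.  At an input $x$, it outputs $h(x)$ for the first pair with $g(x)=1$,
or the default label if there is no such pair.  A \emph{suffix} is obtained
by deleting some pairs from the front.  The notation $O(\cdot)$ hides only
absolute constants, while $\wtO(\cdot)$ also hides logarithms.

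\begin{theorem}[Optimal samples and optimal calls]
\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Upper bound.}  Algorithm~\ref{alg:main} uses
  \[
    O\Bigl(\frac{d_G+d_H+\log(1/\delta)}{\varepsilon^2}\Bigr)
    \text{ samples}
    \qquad\text{and}\qquad
    O\Bigl(\frac{\log(2/\delta)}{\varepsilon}\Bigr)
    \text{ calls to the pair oracle}.
  \]
  Its output $Q$ predicts with a uniformly random suffix of a decision list
  of length $O(1/\varepsilon)$, and $\Err(Q)\le\varepsilon$ with probability
  at least $1-\delta$.
\item \emph{Lower bound.}  Let $\varepsilon<1/2$ and let $\ell$ be the
  zero-one loss.  There are an input space and a class $\cG$ of VC dimension
  at most $1$ with the following property.  Suppose that a learner accesses
  $\cH$ only through the pair oracle, makes fewer than
  $\lceil1/(2\varepsilon)\rceil-1$ calls, and draws at most $n$ samples,
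  where $n$ is arbitrary.  Then for some $\cH$ of VC dimension at most $1$
  and some distribution, its output has $\Err(Q)\le\varepsilon$ with
  probability less than $1-\delta$.
\end{enumerate}
\end{theorem}

For fixed $\delta$, the analysis of
\citet[Theorem~1.1(a)]{okoroafor2026multigroup} requires a sample size $n$ of
order $d\varepsilon^{-2}\log^5(d/\varepsilon)$, makes $n(n+1)$ calls, and
stores $n^2$ pairs.  Part~(a) removes all the logarithms from the sample
size.  It also reduces the calls and the storage by a factor of order at
least $d^2/\varepsilon^3$, so that neither depends on the dimension.

The sample bound in part~(a) is optimal in $d_G$, $d_H$, $\varepsilon$, and
$\delta$ together.  Indeed, by
\citet[Theorem~1.1(b)]{okoroafor2026multigroup}, the zero-one loss requires
$\Omega((d_G+d_H+\log(1/\delta))/\varepsilon^2)$ samples for
$\varepsilon\le10^{-3}$ and $\delta\le1/16$.  This holds for all classes of
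VC dimensions $d_G,d_H\ge1$ in which $\cG$ includes $\cX$ and the complement
of each of its members, and $\cH$ includes some $h$ together with $-h$.  By
part~(b), our number of calls is optimal for every fixed $\delta$.

The second result makes the predictor deterministic and the number of calls
independent of $\delta$, at the cost of two logarithms in the sample size.

\begin{theorem}[A deterministic predictor with the fewest calls]
\label{thm:det}
Let $\varepsilon,\delta\in(0,1)$ and $\eta\in(0,1]$.
Algorithm~\ref{alg:depth}, with $\lambda=\eta\varepsilon/4$, uses
\[
  O\Bigl(\frac{d\log^2(2/(\eta\varepsilon))+\log(1/\delta)}
  {\eta^2\varepsilon^2}\Bigr)\text{ samples}
  \qquad\text{and at most}\qquad
  K=\Bigl\lceil\frac{1+\eta}{2\varepsilon}\Bigr\rceil\text{ calls}
\]
to the pair oracle.  It returns a decision list $f$ of length less than $K$,
and $\Err(f)\le\varepsilon$ with probability at least $1-\delta$.
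\end{theorem}

With $\eta=1$, this improves the deterministic guarantee of
\citet{okoroafor2026multigroup} in samples, calls, and size.  It also drops
the order on $\cX$, and the output contains no sample points.  With small
$\eta$, it combines with Theorem~\ref{thm:main}(b) to show that the oracle
complexity of multi-group learning is $(1/2+o(1))/\varepsilon$ as
$\varepsilon\to0$.  Both algorithms tolerate the approximate oracles allowed
in that paper (Remark~\ref{rem:approx}).

\subsection{Related work}
\label{sec:related}

\paragraph{Multi-group learning.}
The batch problem is due to \citet{rothblum2021} and the online problem to
\citet{blum2020}.  For finite classes, \citet{tosh2022} obtain the rate
$\varepsilon^{-2}$ from sleeping experts, with one expert per pair.  Their
\textsc{Prepend} algorithm repeatedly puts an improving pair at the front of
a decision list.  Both of our algorithms use this update, together with their
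observation that it lowers the overall risk by exactly the gain of the pair
on its group.  What we change is the choice of the pair.  \citet{zhang2026}
improve the rate of \textsc{Prepend} to about $\varepsilon^{-5/2}$ for finite
classes, by scanning the pairs with the sparse vector technique from
differential privacy.  Faster rates under realizability and related
conditions are studied by \citet{ardeshir2026}, \citet{bergam2026}, and
\citet{sun2026}; we make no such assumption.

The closest work is \citet{okoroafor2026multigroup}.  Following
\citet{deng2024}, it runs a no-regret algorithm over pairs and predicts by a
vote among many draws from that algorithm.  There is one round per example
and one oracle call per draw, which accounts for the quadratic number of
calls.

\paragraph{Perturbed leaders and random playouts.}
Our first algorithm uses the be-the-leader argument of \citet{kalai2005}.
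Its perturbation is a random playout, that is, a sum of random signs standing
in for the examples still to come \citep{cesabianchi2011,rakhlin2012}.  For
independent inputs from an unknown distribution, \citet{wu2024} draw the
playout from previously observed inputs and obtain regret $\wtO(T^{3/4})$ in
$T$ rounds.  \citet{buzaglo2026} reach $\wtO(\sqrt{dT})$ with Gaussian
perturbations of the observed inputs, and \citet{okoroafor2026calibration}
makes that bound hold with high probability; see \citet{voitovych2026} for
smoothed inputs.  These algorithms call the oracle for every example, and we
do not use their regret bounds.  We take from \citet{wu2024} the idea of
resampling the playout from observed inputs.  Our analysis of it uses
Lindeberg's replacement method on a log-sum-exp function, a technique that we
take from \citet{chatterjee2005}.

\paragraph{Deterministic predictors.}
\citet{noarov2026} derandomize multicalibrated predictors by sharing a random
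seed across each cell of a partition, and \citet{okoroafor2026multigroup}
applies this method to multi-group learning.  Our second algorithm is
deterministic from the start.  Its generalization bound is in the spirit of
\citet{golea1997}, who bound the error of a decision tree in terms of how the
sample is spread over the leaves.  The proof uses symmetrization with a
negative offset, as in \citet{liang2015}.

\subsection{Technical overview}
\label{sec:overview}

The two algorithms build their lists in the same way, but they avoid
overfitting by different means.

\subsubsection{Optimal samples and optimal calls (Theorem~\ref{thm:main})}

\paragraph{Obstacles.}
\textsc{Prepend} may take $1/\varepsilon$ steps, each of which has to detect
a gain of $\varepsilon$.  Fresh data for every step costs $d/\varepsilon^3$
samples in total, and uniform convergence over lists of length
$1/\varepsilon$ costs as much.  Online algorithms escape this by accumulating
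evidence over time.  But their usual analysis needs the chosen pairs to
change slowly, which leads to many rounds.

\paragraph{The upper bound.}
We accumulate evidence and still take full steps.  Let $s_t(c)$ be the amount
by which the risk $L(f_t)$ of the current list falls when a pair $c$ is
prepended, and suppose for the moment that $s_t$ is known.  In round $t$,
prepend the pair $c_t$ that maximizes the \emph{cumulative} gain
$s_1+\dots+s_t$.  The maximum of the cumulative gain then rises by at most
$s_t(c_t)$ in that round, so
\begin{equation}
  \label{eq:ideal}
  \max_c\sum_{t=1}^Ks_t(c)\ \le\ \sum_{t=1}^Ks_t(c_t)
  \ =\ \sum_{t=1}^K\bigl(L(f_t)-L(f_{t+1})\bigr)\ \le\ 1 .
\end{equation}
The uniform mixture of $f_1,\dots,f_K$ therefore has multi-group excess risk
at most $1/K$.  This argument allows the leader to change arbitrarily between
rounds.

We take $K$ of order $1/\varepsilon$ and estimate $s_t$ from a fresh batch of
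$B\approx d/\varepsilon$ examples.  One batch is far too small to detect a
gain of $\varepsilon$, but only the accumulated error should matter.  To stop
the leader from chasing the error of the latest batch, we perturb the
cumulative gains by a playout of the remaining batches.  A playout on new
inputs in every round would again cost $d/\varepsilon^3$ samples, so all
playouts are resampled from one pool of $n=KB$ inputs.

The main technical step is to show that a batch of playout noise from the
pool dominates the noise of a fresh batch, even after both are added to a
function that depends on the pool (Lemma~\ref{lem:compare}).  We smooth the
maximum at inverse temperature $\frac12\log K$ and exchange one point at a
time.  The effect of a random sign at a point turns out to be a positive
combination of the probabilities that the point lies in certain random unions
of disagreement sets.  Uniform convergence for these unions makes the pool as
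good as fresh data.  Finally, the factor $\log K$ in the inverse temperature
cancels the logarithm in the Sauer--Shelah bound, so no logarithm survives.

\paragraph{The lower bound.}
Take about $1/(2\varepsilon)$ disjoint groups, each labeled by its own long
random table.  A table cannot be inferred from the samples, and an oracle
call reveals only one table.

\subsubsection{A deterministic predictor (Theorem~\ref{thm:det})}

\paragraph{Penalizing depth.}
The \emph{depth} of an input is the position of the pair that labels it.  On
inputs of depth about $m$, a list has complexity about $md$, whatever its
total length.  So a list can hide a large gain on a group only if the sample
points of that group have large total depth (Lemma~\ref{lem:depth}).  We add
a bonus proportional to this total depth to the empirical gain of each pair.
The bonuses are cheap over the whole run, because prepending a pair resets
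the depths in its group and raises every other depth by only one.  This is
the accounting behind the recurrence theorem of \citet{kac1947}.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Predictors and risks.}
Examples $Z=(X,Y)\in\cX\times\{-1,+1\}$ have law $\cD$, and $X$ has law
$\cD_X$.  The risk of a deterministic predictor $f$ is
$L(f)=\E\,\ell(f(X),Y)\in[0,1]$.  We write $\Err_+=\max\{\Err,0\}$.
Logarithms are natural unless a base is shown, and $C$ is an absolute
constant that may vary from line to line.  The letters $\sigma,\sigma_i$
denote uniform signs independent of all else.  We assume, as usual, that the
suprema below are measurable.

\paragraph{Oracles.}

\begin{definition}[Pair oracle]
\label{def:oracle}
A query is a finite list of triples $(x_i,a_i,w_i)$ with $x_i\in\cX$,
$a_i\in\{0,1\}\times\{-1,+1\}$, and $w_i\in\R$.  The \emph{pair oracle}
answers with a pair $(g,h)\in\cG\times\cH$ that maximizes
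\[
  \sum_iw_i\bigl(2\cdot\one\{(g(x_i),h(x_i))=a_i\}-1\bigr).
\]
The answer is a function of the query and of independent randomness.  The
learner may keep the pair and evaluate it anywhere.
\end{definition}

\paragraph{Rules and gains.}
Let $\cU=\cX\times\{-1,+1\}$.  The \emph{rule} of a pair $(g,h)$ is the
function $c(x,v)=g(x)\one\{h(x)=v\}$ on $\cU$.  Let $\cC$ consist of these
rules and the \emph{null rule} $c\equiv0$.  We write
$|c|(x)=c(x,+1)+c(x,-1)$ for the indicator of the rule's group.

A \emph{score} is a bounded function $A:\cC\to\R$, and $\sup A$ is its
supremum over $\cC$.  For $u\in\cU$, let $\chi_u$ be the score
$c\mapsto c(u)$.  One oracle call maximizes any score of the form
$\sum_iw_i\chi_{(x_i,v_i)}$.  To do so, query the triples
$(x_i,(1,v_i),w_i/2)$, whose objective equals the score up to an additive
constant, and replace the answer by the null rule if its score is negative.

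For a deterministic predictor $f$, the predictor $c\pre f$ outputs $v$ at $x$
if $c(x,v)=1$, and outputs $f(x)$ if $|c|(x)=0$.  If $f$ is a decision list,
this puts $c$ at its front.  The \emph{payoff} of $c$ against $f$ on an
example $z=(x,y)$ is
\begin{equation}
  \label{eq:payoff}
  \rho_f(c;z)=\sum_{v}c(x,v)\bigl(\ell(f(x),y)-\ell(v,y)\bigr)
  =a_f(z)\,c(x,-f(x)),
\end{equation}
where $a_f(z)=\ell(f(x),y)-\ell(-f(x),y)\in[-1,1]$.  For the rule of $(g,h)$,
the payoff equals $g(x)(\ell(f(x),y)-\ell(h(x),y))$.  The \emph{gain} of $c$
is $s_f(c)=\E\,\rho_f(c;Z)$.  Directly from the definitions, if $Q$ is the
uniform mixture of $f_1,\dots,f_K$, then
\begin{equation}
  \label{eq:gain}
  s_f(c)=L(f)-L(c\pre f),
  \qquad
  \Err_+(Q)=\sup\Bigl(\frac1K\sum_{t=1}^Ks_{f_t}\Bigr).
\end{equation}

The \emph{restriction} of a rule to inputs $x_1,\dots,x_m$ is the vector of
its values at the points $(x_i,\pm1)$.  For a sample size $n\ge d$ that is
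clear from the context, we put
\[
  \Lambda=3d\log(2en/d).
\]

\begin{lemma}[Complexity of the rules]
\label{lem:rules}
For $n\ge d$, the class $\cC$ has at most $e^\Lambda$ restrictions to any
$2n$ inputs.  For all $u_1,\dots,u_m\in\cU$, we have
$\E\sup\sum_{i\le m}\sigma_i\chi_{u_i}\le C\sqrt{dm}$.
\end{lemma}

\begin{proof}
By the Sauer--Shelah lemma \citep{sauer1972}, each of $\cG$ and $\cH$ has at
most $(em/d)^d$ labelings of $m\ge d$ inputs.  So $\cC$ has at most
$1+(em/d)^{2d}\le(em/d)^{3d}$ restrictions, which gives the first claim.  As
$(em/d)^{3d}<2^m$ for $m\ge17d$, the VC dimension of $\cC$ on $\cU$ is at most
$17d$.  The second claim is now the chaining bound of \citet{dudley1978}: a
binary class of VC dimension at most $V$ has expected Rademacher supremum at
most $C\sqrt{Vm}$ on any $m$ points
\citep[see][Section~8.3]{vershynin2018}.
\end{proof}

\paragraph{Symmetrization and concentration.}
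We use the inequality of \citet{mcdiarmid1989} in the following form.  If $W$
is a function of $m$ independent variables, and changing any one of them
changes $W$ by at most $a$, then
\begin{equation}
  \label{eq:mcd}
  \E\,e^{\alpha(W-\E W)}\le e^{\alpha^2ma^2/8}\qquad\text{for all }\alpha\in\R .
\end{equation}
The next two lemmas are variants of standard arguments.
Appendix~\ref{app:sym} proves them.

\begin{lemma}[Symmetrization around a score]
\label{lem:sym}
Fix a score $A$ and a deterministic predictor $f$.  For independent examples
$Z_i=(X_i,Y_i)$, $i\le m$, let $\xi=\sum_i(\rho_f(\cdot\,;Z_i)-s_f)$ and
$u_i=(X_i,-f(X_i))$.  For either choice of sign,
\[
  \E\sup(A\pm\xi)\le\E\sup\Bigl(A+2\sum_{i=1}^m\sigma_i\chi_{u_i}\Bigr).
\]
\end{lemma}

\begin{lemma}[Comparing two samples]
\label{lem:swap}
Let $\cF$ be a family of pairs $(\phi,b)$ of functions with
$|\phi|\le b\le1$, and suppose that $\cF$ has at most $N$ restrictions to any
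$2n$ points.  If $Z_1,\dots,Z_n,Z'_1,\dots,Z'_n$ are independent and
identically distributed, and $\theta\in(0,1]$, then
\[
  \E\exp\Bigl(\frac{2\theta}9\sup_{(\phi,b)\in\cF}\ \sum_{i=1}^n
  \bigl(\phi(Z'_i)-\phi(Z_i)-\theta b(Z_i)\bigr)\Bigr)\le N .
\]
\end{lemma}

\section{Optimal multi-group learning with few oracle calls}
\label{sec:upper}

Here we prove Theorem~\ref{thm:main}.  We first describe one run of the
learner and bound its error in expectation over its internal randomness.  We
then select the best of a few runs on the same data, and we finish with the
lower bound.  Appendices~\ref{app:upper} and~\ref{app:lower} contain the
longer proofs.

\paragraph{The data.}
For an integer $K\ge2$, set
\begin{equation}
  \label{eq:params}
  \dd=d+\lceil\log(8/\delta)\rceil,\qquad B=K\dd,\qquad n=KB=K^2\dd .
\end{equation}
A run uses $K$ batches $T_1,\dots,T_K$ of $B$ examples each, and a
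\emph{pool} $P=(x_1,\dots,x_n)$ of inputs drawn from $\cD_X$.  All these
draws are independent.

\paragraph{The playout.}
A \emph{pool point} is a random element $U=(x_I,V)$ of $\cU$, where
$I\in[n]$ and $V\in\{-1,+1\}$ are independent and uniform.  A \emph{playout
of length $m$} is the random score
\[
  \Gamma_m=16\sum_{i=1}^m\sigma_i\chi_{U_i},
\]
where $U_1,\dots,U_m$ are pool points drawn independently.

\begin{algorithm}[t]
\caption{$\textsc{PrependLeader}(P,T_1,\dots,T_K)$: one run}
\label{alg:run}
\begin{algorithmic}[1]
\State let $f_1$ be the empty list with default label $+1$, and let $S_0=0$
\For{$t=1,\dots,K$}
  \State $S_t\gets S_{t-1}+\sum_{z\in T_t}\rho_{f_t}(\cdot\,;z)$
  \State draw a new playout $\Gamma^{(t)}$ of length $(K-t)B$
  \State let $c_t$ maximize $S_t+\Gamma^{(t)}$ over $\cC$
    \Comment{one oracle call on $n$ points}
  \State $f_{t+1}\gets c_t\pre f_t$
\EndFor
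\State \Return the uniform mixture $Q$ of $f_1,\dots,f_K$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{FewCalls}(\varepsilon,\delta)$: the full learner}
\label{alg:main}
\begin{algorithmic}[1]
\State set $K=\lceil C_1/\varepsilon\rceil$ for a large absolute constant
  $C_1\ge2$, and define $B,n$ by~\eqref{eq:params}
\State draw the pool $P$, the batches $T_1,\dots,T_K$, and a validation
  sample $T_0$ of size $n$
\For{$r=1,\dots,\lceil\log_2(4/\delta)\rceil$}
  \State $Q_r\gets\textsc{PrependLeader}(P,T_1,\dots,T_K)$, with lists
    $f_{r,1},\dots,f_{r,K}$
  \State $\widehat e_r\gets\max_{c\in\cC}\frac1{nK}\sum_{z\in T_0}\sum_{t\le K}
    \rho_{f_{r,t}}(c;z)$
    \Comment{one oracle call on $2n$ points}
\EndFor
\State \Return the $Q_r$ with the smallest $\widehat e_r$
\end{algorithmic}
\end{algorithm}

By~\eqref{eq:payoff}, every score maximized in Algorithms~\ref{alg:run}
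and~\ref{alg:main} is a finite combination of scores $\chi_u$, as the oracle
requires.  The lists $f_1,\dots,f_K$ are the suffixes of $f_K$, so only
$f_K$ is stored.  Outside the oracle, a run and its validation take $O(nK)$
arithmetic operations and evaluations of rules.

Let $\omega$ denote the internal randomness of a run: the indices, labels,
and signs in its playouts, and the randomness of the oracle.  It is
independent of the data.  We write $\E_\omega$ for the expectation over
$\omega$ with the data held fixed.

\begin{theorem}[Guarantee for one run]
\label{thm:run}
With probability at least $1-\delta/2$ over the pool and the batches, the
output of Algorithm~\ref{alg:run} satisfies $\E_\omega\Err_+(Q)\le C/K$.
\end{theorem}

\paragraph{Proof outline.}
Split the update of the cumulative score into its mean and its noise:
\[
  S_t=S_{t-1}+Bs_{f_t}+\xi_t,\qquad
  \xi_t=\sum_{z\in T_t}\bigl(\rho_{f_t}(\cdot\,;z)-s_{f_t}\bigr).
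\]
For a fixed pool and $0\le t\le K$, define the potential
\[
  \Phi_t(A)=\E_{\Gamma}\sup\bigl(A+\Gamma_{(K-t)B}\bigr),
\]
so that $\Phi_K(A)=\sup A$.  The potential starts at
$\Phi_0(0)=O(\sqrt{dn})=O(B)$.  Section~\ref{sec:leader} shows that the means
raise it by at most $B$ over the whole run.  Section~\ref{sec:pool} shows
that the noise $\xi_t$ is paid for by shortening the playout, up to an error
$O(\dd)$ per round, and hence $O(B)$ in total.  The same argument controls the
difference between $S_K$ and the true cumulative gain.  Dividing by $n$ gives
$O(1/K)$.  Appendix~\ref{app:upper} has the details.

\subsection{Prepending the leader}
\label{sec:leader}

The following lemma is the perturbed form of one step
of~\eqref{eq:ideal}.

\begin{lemma}[The mean is paid for by the risk]
\label{lem:leader}
For every value of the data and every $t\in[K]$,
\[
  \E_\omega\Phi_t(S_t)\le\E_\omega\Phi_t(S_{t-1}+\xi_t)
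  +B\,\E_\omega\bigl[L(f_t)-L(f_{t+1})\bigr].
\]
\end{lemma}

\begin{proof}
By the choice of $c_t$ and by~\eqref{eq:gain},
\begin{align*}
  \sup\bigl(S_t+\Gamma^{(t)}\bigr)
  &=\bigl(S_{t-1}+\xi_t+\Gamma^{(t)}\bigr)(c_t)+Bs_{f_t}(c_t)\\
  &\le\sup\bigl(S_{t-1}+\xi_t+\Gamma^{(t)}\bigr)
   +B\bigl(L(f_t)-L(f_{t+1})\bigr).
\end{align*}
Given the data, the scores $S_t$ and $S_{t-1}+\xi_t$ depend only on the
internal randomness of earlier rounds, which is independent of
$\Gamma^{(t)}$.  Taking $\E_\omega$ proves the claim.
\end{proof}

\subsection{Replacing fresh noise by a playout}
\label{sec:pool}

We measure the quality of a pool against a ghost pool
$P'=(x'_1,\dots,x'_n)$, an independent copy that appears only in the
analysis.  For $\phi:\cU\to\R$, let
\[
  P[\phi]=\frac12\sum_{i=1}^n\bigl(\phi(x_i,+1)+\phi(x_i,-1)\bigr),
\]
and define $P'[\phi]$ likewise.  A \emph{disagreement set} is a set
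$\{u\in\cU:c(u)=1,\ c'(u)=0\}$ with $c,c'\in\cC$.  Let $\cR_j$ be the family
of unions of $j$ disagreement sets, and put
\begin{equation}
  \label{eq:kappa}
  \kappa(P,P')=\sup_{j\ge1}\ \sup_{R\in\cR_j}
  \frac{P'[\one_R]-2P[\one_R]}{j},
  \qquad
  \kbar(P)=\E_{P'}\,\kappa(P,P').
\end{equation}
Since the empty set is a disagreement set, $0\le\kappa\le n$.

\begin{lemma}[Most pools are good]
\label{lem:pool}
With probability at least $1-\delta/4$, the pool has
$\kbar(P)\le9(\Lambda+\dd)$.
\end{lemma}

\begin{lemma}[A playout dominates a fresh batch]
\label{lem:compare}
Fix a pool $P$, a score $A$, and a deterministic predictor $f$.  Let
$\xi=\sum_{i\le B}(\rho_f(\cdot\,;Z_i)-s_f)$ for independent examples
$Z_1,\dots,Z_B$.  For either choice of sign,
\[
  \E\sup(A\pm\xi)\le\E\sup(A+\Gamma_B)+\Delta(P),
  \qquad\text{where}\quad
  \Delta(P)=\frac{2\Lambda+4\kbar(P)}{\log K}.
\]
\end{lemma}

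The pool is fixed first in Lemma~\ref{lem:compare}, so $A$ and $f$ may depend
on it in any way.  This is what allows every round to use the same pool.
Since $\Lambda=O(\dd\log K)$, a good pool has $\Delta(P)=O(\dd)$.

\paragraph{Proof outline.}
Lemma~\ref{lem:pool} follows from Lemma~\ref{lem:swap}, because $\cR_j$ has
at most $e^{2j\Lambda}$ restrictions.  For Lemma~\ref{lem:compare}, we
symmetrize and draw the inputs of the batch from $P'$.  On $P$ and $P'$ there
are at most $e^\Lambda$ distinct rules, so we may replace the supremum by a
log-sum-exp function at a cost of $2\Lambda/\log K$.  Adding
$2\sigma\chi_u$ raises this function, on average, by
$\log(1+Mw(u))/\log K$.  Here $M\le K$, and $w(u)$ is the probability that
$u$ lies in the disagreement set of two rules drawn from the Gibbs
distribution.  We then use the identity
\begin{equation}
  \label{eq:series}
  \log(1+Mw)=\sum_{j\ge1}\frac{p^j}{j}\bigl(1-(1-w)^j\bigr),
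  \qquad p=\frac M{1+M},\quad w\in[0,1].
\end{equation}
The factor $1-(1-w(u))^j$ is the probability that $u$ lies in a union of $j$
independent disagreement sets, so~\eqref{eq:kappa} compares the two pools
term by term.  This lets us replace the $B$ points of the batch by pool
points one after another.  See Appendix~\ref{app:upper}.

\subsection{From one run to high confidence}
\label{sec:select}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $m=\lceil\log_2(4/\delta)\rceil$ be the number of runs, and suppose that
the pool and the batches satisfy the conclusion of Theorem~\ref{thm:run}.
Given these data, the runs are independent, and by Markov's inequality each
has $\Err_+(Q_r)\le2C/K$ with probability at least $1/2$.  So some run has
this property, except with probability $2^{-m}\le\delta/4$.

Now condition on the outputs of all runs, which are independent of $T_0$.
By~\eqref{eq:gain},
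\[
  \bigl|\widehat e_r-\Err_+(Q_r)\bigr|\le
  D_r:=\frac1K\sum_{t=1}^K\ \sup_{c\in\cC}\
  \Bigl|\frac1n\sum_{z\in T_0}\rho_{f_{r,t}}(c;z)-s_{f_{r,t}}(c)\Bigr| .
\]
A score $\xi$ that vanishes at the null rule has
$\sup|\xi|\le\sup\xi+\sup(-\xi)$.  Lemma~\ref{lem:sym} with $A=0$ and
Lemma~\ref{lem:rules} therefore give $\E D_r\le C\sqrt{d/n}$.  One example
changes $D_r$ by at most $2/n$.  By~\eqref{eq:mcd} and a union bound, except
with probability $\delta/4$, every $r$ has
\[
  D_r\le C\sqrt{d/n}+\sqrt{2\log(4m/\delta)/n}\le C\sqrt{\dd/n}=C/K,
\]
where we used $m\le4/\delta$.  Altogether, with probability at least
$1-\delta$, the selected predictor has
$\Err_+\le\min_r\Err_+(Q_r)+2\max_rD_r\le C/K$.  This is at most
$\varepsilon$ once $C_1\ge C$.

The algorithm draws $3n=3K^2\dd=O((d+\log(1/\delta))/\varepsilon^2)$ samples
and makes $m(K+1)=O(\log(2/\delta)/\varepsilon)$ calls.  The stored list has
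fewer than $K$ rules.
\end{proof}

\subsection{Lower bound}
\label{sec:lower}

Let $k=\lceil1/(2\varepsilon)\rceil-1$, so that $k\ge1$ and
$k\varepsilon<1/2$.  The hard instances for Theorem~\ref{thm:main}(b) live on
$\cX=[k]\times\mathbb N$, and the groups $g_1,\dots,g_k$ are the indicators
of the rows $\{j\}\times\mathbb N$.  Given a table
$\tau\in\{-1,+1\}^{k\times N}$, let $\cH_\tau=\{h_1,\dots,h_k\}$, where
\[
  h_j(i,a)=
  \begin{cases}
    \tau_{j,a}&\text{if }i=j\text{ and }a\in[N],\\
    +1&\text{otherwise.}
  \end{cases}
\]
Under $\cD_\tau$, the input $(i,a)$ is uniform on $[k]\times[N]$ and its
label is $\tau_{i,a}$.  Every input lies in one group and is labeled $-1$ by
at most one hypothesis.  Hence neither class shatters two points.

\paragraph{Proof outline.}
The hypothesis $h_j$ is perfect on $g_j$, so a successful predictor beats
random guessing on every row.  With fewer than $k$ calls, some $h_j$ is never
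returned.  The learner can then learn about row $j$ only from the samples and
from the indices of the returned pairs.  These carry $O(n\log(2kN)+k\log k)$
bits, which is too few when $N$ is large.  Appendix~\ref{app:lower} gives the
counting argument.

\section{A deterministic predictor}
\label{sec:det}

We now prove Theorem~\ref{thm:det}.  The algorithm reuses one sample of $n$
examples in every step, and $\Ehat$ denotes the average over this sample.

For a decision list $f$ with rules $c_1,\dots,c_k$, read from the front, the
\emph{depth} $\dep_f(x)$ is the least $j$ with $|c_j|(x)=1$, or $k+1$ if
there is none.  For $\lambda>0$, the \emph{optimistic gain} of a rule is
\[
  G_f(c)=\Ehat\bigl[\rho_f(c;Z)+\lambda\,|c|(X)\,\dep_f(X)\bigr].
\]
This is a combination of at most $2n$ scores $\chi_u$, so one oracle call
maximizes $nG_f$.

\begin{algorithm}[t]
\caption{$\textsc{DepthPrepend}(\varepsilon,\delta,\lambda)$: a deterministic
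  predictor}
\label{alg:depth}
\begin{algorithmic}[1]
\Require $0<\lambda\le\varepsilon/4$
\State draw $n=\lceil C_2(d\log^2(1/\lambda)+\log(1/\delta))/\lambda^2\rceil$
  examples, for a large absolute constant $C_2$
\State let $f$ be the empty list whose default label $v$ minimizes
  $\Ehat\,\ell(v,Y)$
\Loop
  \State let $c$ maximize $nG_f$ over $\cC$ \Comment{one oracle call}
  \If{$G_f(c)\le\varepsilon-\lambda$} \Return $f$
  \EndIf
  \State $f\gets c\pre f$
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Proof outline.}
Section~\ref{sec:calls} shows that Algorithm~\ref{alg:depth} is a local
search for the empirical risk plus $\lambda$ times the average depth, and so
stops quickly.  Section~\ref{sec:depth} shows that the true gain of a rule
never exceeds its optimistic gain by much.  The stopping condition then
bounds the true gains of all rules.

\subsection{Counting the calls}
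\label{sec:calls}

\begin{lemma}[Termination]
\label{lem:calls}
Let $K_\lambda=\lceil1/(2\varepsilon-4\lambda)\rceil$.  On every sample,
Algorithm~\ref{alg:depth} makes at most $K_\lambda$ calls and returns a list
of length less than $K_\lambda$.
\end{lemma}

\begin{proof}
Let $J(f)=\Ehat[\ell(f(X),Y)+\lambda\,\dep_f(X)]$.  Since
$\dep_{c\pre f}=1+(1-|c|)\dep_f$,
\[
  J(f)-J(c\pre f)=G_f(c)-\lambda .
\]
Each prepended rule therefore lowers $J$ by more than $\varepsilon-2\lambda$.
Every list has $J(f)\ge J_*:=\Ehat\min_v\ell(v,Y)+\lambda$.  The initial list
has
\[
  J(f)\le\tfrac12\,\Ehat\bigl[\ell(+1,Y)+\ell(-1,Y)\bigr]+\lambda
  \le J_*+\tfrac12 .
\]
So fewer than $1/(2\varepsilon-4\lambda)$ rules are prepended, that is, at
most $K_\lambda-1$.  The number of calls is one more than the number of
rules.
\end{proof}

\subsection{Generalization in terms of depth}
\label{sec:depth}

\begin{lemma}[Optimistic gains bound true gains]
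\label{lem:depth}
Let $n\ge d$, let $K\ge1$ be an integer, and let $0<\lambda\le1/K$.  With
probability at least $1-\delta$, every decision list $f$ of length less than
$K$ and every $c\in\cC$ satisfy
\[
  s_f(c)\le G_f(c)+\frac{14\Lambda\log_2(2K)+9\log(1/\delta)}{\lambda n}.
\]
\end{lemma}

\paragraph{Proof outline.}
Split the payoff according to the dyadic range $[2^j,2^{j+1})$ that contains
the depth.  The $j$th part depends only on $c$ and on the first $2^{j+1}$
entries of the list, so it has $e^{O(2^j\Lambda)}$ restrictions.  The bonus
lets us apply Lemma~\ref{lem:swap} to this part with $\theta=2^j\lambda$.
The two factors $2^j$ cancel, and the complexity term of each range is
$O(\Lambda/(\lambda n))$.  Appendix~\ref{app:det} gives the proof.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
With $\lambda=\eta\varepsilon/4$, the sample size has the stated order.
Moreover,
\[
  \frac1{2\varepsilon-4\lambda}=\frac1{2\varepsilon(1-\eta/2)}
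  \le\frac{1+\eta}{2\varepsilon},
\]
so $K_\lambda\le K$, and Lemma~\ref{lem:calls} bounds the calls and the
length.

Since $K\le2/\varepsilon\le1/(2\lambda)$, Lemma~\ref{lem:depth} applies, and
$\log_2(2K)\le\log_2(1/\lambda)$.  The ratio $\Lambda/n$ decreases with $n$
for $n\ge d$.  Using $n/d\ge C_2\log^2(1/\lambda)/\lambda^2$ and
$1\le\log(1/\lambda)\le1/\lambda$, we get
\[
  \frac\Lambda n\le
  \frac{3\lambda^2\log(2eC_2/\lambda^4)}{C_2\log^2(1/\lambda)}
  \le\frac{3(\log(2eC_2)+4)}{C_2}\cdot\frac{\lambda^2}{\log(1/\lambda)},
  \qquad
  \frac{\log(1/\delta)}n\le\frac{\lambda^2}{C_2}.
\]
For large $C_2$, the error term of Lemma~\ref{lem:depth} is thus at most
$\lambda/2$.  The returned list has $G_f(c)\le\varepsilon-\lambda$ for all
$c$.  Hence $\Err(f)\le\sup s_f\le\varepsilon-\lambda/2$ with probability at
least $1-\delta$.
\end{proof}

\begin{remark}[Approximate oracles]
\label{rem:approx}
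Suppose that the oracle may miss the maximum in Definition~\ref{def:oracle}
by at most $1$.  Lemma~\ref{lem:leader} then acquires an additive term $1$,
which sums to $K\le B$ over a run.  Each estimate $\widehat e_r$ changes by
at most $1/n$.  In Algorithm~\ref{alg:depth}, Lemma~\ref{lem:calls} is
unaffected, and the final error grows by at most $1/n\le\lambda/2$.  So
Theorems~\ref{thm:main}(a) and~\ref{thm:det} hold as stated.
\end{remark}

\section{Discussion}
\label{sec:discussion}

A multi-group learner does not have to choose between few samples and few
oracle calls.  Prepending the pair with the largest cumulative gain bounds
the regret by the total decrease in risk, so $O(1/\varepsilon)$ rounds
suffice.  A playout from a single pool preserves this bound on sampled data,
with only a constant factor lost.  At fixed confidence, the resulting learner
attains the optimal sample complexity $\Theta(d/\varepsilon^2)$ and the
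optimal oracle complexity $\Theta(1/\varepsilon)$ at once.

Two gaps remain between our upper and lower bounds.  First, the number of
calls in Theorem~\ref{thm:main}(a) has a factor $\log(2/\delta)$.
Theorem~\ref{thm:det} avoids it, and is optimal in both resources when
$\log(1/\delta)\ge d\log^2(2/\varepsilon)$.  Can both optima be attained
together for every $\delta$?  Second, can a learner that makes
$O(1/\varepsilon)$ calls return a deterministic predictor without the factor
$\log^2(2/\varepsilon)$ in the sample size?  Our results also keep two
features of the main theorem of \citet{okoroafor2026multigroup}.  The oracle
optimizes over pairs, and the excess risk is weighted by the probability of
the group.  Conditional excess risk $\varepsilon$ on groups of probability at
least $\gamma$ follows by running either algorithm with accuracy
$\gamma\varepsilon$, but we do not claim that the resulting dependence of the
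sample size on $\gamma$ is optimal.

\paragraph{AI disclosure.}
The proofs and the text of this paper were produced by Claude, an AI system.

\appendix

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

We prove the two lemmas of Section~\ref{sec:pool} and then
Theorem~\ref{thm:run}.  The parameters are those of~\eqref{eq:params}.

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $\kappa_j=\sup_{R\in\cR_j}(P'[\one_R]-2P[\one_R])$.  A set in $\cR_j$ is
defined by $2j$ rules.  By Lemma~\ref{lem:rules}, the functions
$\phi_R(x)=\frac12(\one_R(x,+1)+\one_R(x,-1))$, $R\in\cR_j$, therefore have
at most $e^{2j\Lambda}$ restrictions to $2n$ inputs.  Lemma~\ref{lem:swap}
with $\phi=b=\phi_R$ and $\theta=1$ gives
$\E\,e^{2\kappa_j/9}\le e^{2j\Lambda}$.

Put $V=\max\{0,\frac29\kappa-2\Lambda-1\}$.  For $y\ge0$, Markov's inequality
and a union bound give
\[
  \Pr\{V>y\}\le\sum_{j\ge1}\Pr\bigl\{\tfrac29\kappa_j>j(2\Lambda+1+y)\bigr\}
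  \le\sum_{j\ge1}e^{-j(1+y)}\le e^{-y}.
\]
Hence $\E\,e^{V/2}\le2$, and Jensen's inequality yields
$\E\exp(\frac12\E[V\mid P])\le2$.  By Markov's inequality again,
$\E[V\mid P]\le2\log(8/\delta)$ with probability at least $1-\delta/4$.  On
this event,
\[
  \kbar(P)\le\tfrac92\bigl(2\Lambda+1+2\log(8/\delta)\bigr)
  \le9(\Lambda+\dd). \qedhere
\]
\end{proof}

For the next lemma, fix both $P$ and $P'$, and write $\kappa=\kappa(P,P')$.
Let $\cC_0$ be the set of restrictions of rules to these $2n$ inputs.  For
$F:\cC_0\to\R$, define
\[
  \Psi(F)=\frac1\beta\log\sum_{c\in\cC_0}e^{\beta F(c)},
  \qquad\beta=\frac12\log K .
\]
Since $|\cC_0|\le e^\Lambda$,
\begin{equation}
  \label{eq:softmax}
  \max F\le\Psi(F)\le\max F+\Lambda/\beta .
\end{equation}

\begin{lemma}[Replacing one point]
\label{lem:one}
Fix $F:\cC_0\to\R$ and a deterministic predictor $f$.  Let $I$ be a random
index with $\Pr\{I=i\}\le2/n$ for all $i\in[n]$, let $u=(x'_I,-f(x'_I))$, and
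let $U$ be a pool point of $P$.  Then
\[
  \E\,\Psi(F+2\sigma\chi_u)\le\E\,\Psi(F+16\sigma\chi_U)
  +\frac{2\kappa}{\beta B}.
\]
\end{lemma}

\begin{proof}
For $b\in\R$ and a point $a\in\cU$ whose input occurs in $P$ or $P'$, let
\[
  \psi_b(a)=\E_\sigma\Psi(F+b\sigma\chi_a)-\Psi(F).
\]
This is a convex function of $b$ that vanishes at $b=0$, so
$8\psi_2\le\psi_{16}$.

\emph{A formula for the increment.}
Let $q$ be the distribution on $\cC_0$ with $q(c)\propto e^{\beta F(c)}$, and
let $\mu=\Pr_{c\sim q}\{c(a)=1\}$.  Then
$\Psi(F+b\chi_a)-\Psi(F)=\beta^{-1}\log(1-\mu+\mu e^{\beta b})$.  Average
over $b=\pm2$ and use $e^{2\beta}=K$ to get
\[
  \psi_2(a)=\frac1{2\beta}\log\Bigl[(1-\mu+\mu K)(1-\mu+\mu/K)\Bigr]
  =\frac1{2\beta}\log\bigl(1+Mw(a)\bigr),
\]
where $w(a)=\mu(1-\mu)$ and $M=K+1/K-2\in(0,K]$.  In particular,
$\psi_2\ge0$.

\emph{Comparing the pools.}
The disagreement set of two independent draws from $q$ contains $a$ with
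probability $w(a)$.  If $R_j$ is the union of $j$ independent sets of this
kind, then $\Pr\{a\in R_j\}=1-(1-w(a))^j$.  On the inputs of $P$ and $P'$,
the set $R_j$ coincides with a member of $\cR_j$.  The
identity~\eqref{eq:series} holds because its right side equals
$-\log(1-p)+\log(1-p(1-w))$ and $p/(1-p)=M$.  Together
with~\eqref{eq:kappa}, it gives
\[
  P'[\psi_2]-2P[\psi_2]
  =\frac1{2\beta}\sum_{j\ge1}\frac{p^j}j\,
   \E\bigl(P'[\one_{R_j}]-2P[\one_{R_j}]\bigr)
  \le\frac\kappa{2\beta}\sum_{j\ge1}p^j=\frac{M\kappa}{2\beta}.
\]
Since $\psi_2\ge0$ and $\Pr\{I=i\}\le2/n$, we have
$\E\,\psi_2(u)\le\frac4nP'[\psi_2]$.  Also
$\E\,\psi_b(U)=\frac1nP[\psi_b]$ and $M/n\le1/B$.  Therefore
\[
  \E\,\psi_2(u)\le8\,\E\,\psi_2(U)+\frac{2M\kappa}{\beta n}
  \le\E\,\psi_{16}(U)+\frac{2\kappa}{\beta B}.
\]
Adding $\Psi(F)$ to both sides completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
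By Lemma~\ref{lem:sym}, it suffices to bound
$\E\sup(A+2\sum_{i\le B}\sigma_i\chi_{u_i})$, where $u_i=(X_i,-f(X_i))$ and
the $X_i$ are independent with law $\cD_X$.  We generate the $X_i$ as
follows.  Draw the ghost pool $P'$, draw indices $I_1,\dots,I_B$ from $[n]$
uniformly without replacement, and set $X_i=x'_{I_i}$.

Condition on $P'$.  Regard $A$ as a function on $\cC_0$ by assigning to each
restriction the supremum of $A$ over the rules with that restriction.  This
changes neither $\sup(A+2\sum_i\sigma_i\chi_{u_i})$ nor $\sup(A+\Gamma_B)$,
because the added terms depend on a rule only through its restriction.

Let $U_1,\dots,U_B$ be independent pool points.  For $0\le i\le B$, let
\[
  H_i=A+16\sum_{j\le i}\sigma_j\chi_{U_j}+2\sum_{j>i}\sigma_j\chi_{u_j}.
\]
Fix $i\in[B]$, and let $F=H_{i-1}-2\sigma_i\chi_{u_i}$, which also equals
$H_i-16\sigma_i\chi_{U_i}$.  Condition further on $(U_j)_{j<i}$,
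$(I_j)_{j>i}$, and $(\sigma_j)_{j\ne i}$.  Then $F$ is fixed, and $U_i$ is
still a pool point.  The index $I_i$ is uniform on $n-(B-i)$ values, and this
number is at least $n/2$ because $K\ge2$.  Lemma~\ref{lem:one} gives
\[
  \E[\Psi(H_{i-1})\mid P']\le\E[\Psi(H_i)\mid P']+\frac{2\kappa}{\beta B}.
\]
Sum over $i$ and apply~\eqref{eq:softmax} to $H_0$ and $H_B$:
\[
  \E[\max H_0\mid P']\le\E[\max H_B\mid P']
  +\frac{\Lambda+2\kappa(P,P')}{\beta}.
\]
The first term on the right equals $\E\sup(A+\Gamma_B)$.  Averaging over $P'$
and substituting $\beta=\frac12\log K$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
\emph{A bound for all data.}
Let $N_t=-\sum_{r\le t}\xi_r$, with $N_0=0$.  Then
$S_K+N_K=B\sum_{t\le K}s_{f_t}$, so by~\eqref{eq:gain},
\[
  n\,\Err_+(Q)=\sup(S_K+N_K)\le\Phi_K(S_K)+\Phi_K(N_K).
\]
Define the following function of the data:
\[
  W_t=\E_\omega\Bigl[\Phi_t(S_{t-1}+\xi_t)-\Phi_{t-1}(S_{t-1})
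  +\Phi_t(N_{t-1}-\xi_t)-\Phi_{t-1}(N_{t-1})\Bigr].
\]
By Lemma~\ref{lem:leader}, the quantity
$\E_\omega[\Phi_t(S_t)+\Phi_t(N_t)]$ exceeds its value at time $t-1$ by at
most $W_t+B\,\E_\omega[L(f_t)-L(f_{t+1})]$.  The risks telescope and lie in
$[0,1]$, so
\begin{equation}
  \label{eq:master}
  n\,\E_\omega\Err_+(Q)\le2\Phi_0(0)+B+\sum_{t=1}^KW_t .
\end{equation}

\emph{The conditional mean of $W_t$.}
A playout of length $(K-t+1)B$ is the sum of independent playouts of lengths
$(K-t)B$ and $B$.  Apply Lemma~\ref{lem:compare} to the score
$A+\Gamma_{(K-t)B}$ and average over this playout.  For every fixed $A$ and
$f$, with $\xi$ as in that lemma, the result is
\begin{equation}
  \label{eq:step}
  \E_\xi\,\Phi_t(A\pm\xi)\le\Phi_{t-1}(A)+\Delta(P).
\end{equation}
Let $\Sigma_t$ be the $\sigma$-field generated by $P,T_1,\dots,T_t$.  Then
$W_t$ is $\Sigma_t$-measurable.  Given $\Sigma_{t-1}$ and $\omega$, the
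objects $S_{t-1}$, $N_{t-1}$, and $f_t$ are fixed, while $T_t$ consists of
independent examples.  Fubini's theorem and~\eqref{eq:step} give
$\E[W_t\mid\Sigma_{t-1}]\le2\Delta(P)$.

\emph{Concentration.}
For every $\omega$, changing one example of $T_t$ changes $\xi_t$ by at most
$2$ in the supremum norm, and it leaves $S_{t-1}$ and $N_{t-1}$ unchanged.
The potential $\Phi_t$ is $1$-Lipschitz in this norm, so $W_t$ changes by at
most $4$.  By~\eqref{eq:mcd}, for $\alpha>0$,
\[
  \E\bigl[e^{\alpha(W_t-2\Delta(P))}\bigm|\Sigma_{t-1}\bigr]\le e^{2\alpha^2B}.
\]
Iterating over $t$ and applying Markov's inequality with $\alpha=y/(4n)$
shows that $\sum_tW_t$ exceeds $2K\Delta(P)+y$ with probability at most
$e^{-y^2/(8n)}$.  Take $y=\sqrt{8n\dd}=\sqrt8\,B$.  With probability at least
$1-\delta/4$,
\begin{equation}
  \label{eq:sumW}
  \sum_{t=1}^KW_t\le2K\Delta(P)+3B .
\end{equation}

\emph{Collecting the terms.}
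By Lemma~\ref{lem:rules}, every pool has $\Phi_0(0)\le C\sqrt{dn}\le CB$.
The function $z\mapsto z\log(2en/z)$ increases on $(0,2n]$, so
\[
  \Lambda\le3\dd\log(2eK^2)\le15\,\dd\log K .
\]
On the event of Lemma~\ref{lem:pool}, it follows that
$\Delta(P)\le(38\Lambda+36\dd)/\log K\le C\dd$, and hence $K\Delta(P)\le CB$.
This event and~\eqref{eq:sumW} hold together with probability at least
$1-\delta/2$.  In that case~\eqref{eq:master} gives
$\E_\omega\Err_+(Q)\le CB/n=C/K$.
\end{proof}

\section{Proof for Section~\ref{sec:det}}
\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
A list of length less than $K$ has all its depths in $[K]$.  For such a list
$f$, a rule $c$, and $0\le j\le\lfloor\log_2K\rfloor$, define
\[
  b_j(z)=|c|(x)\,\one\{2^j\le\dep_f(x)<2^{j+1}\},
  \qquad
  \phi_j(z)=\rho_f(c;z)\,b_j(z).
\]
Then $|\phi_j|\le b_j\le1$.  Since the payoff vanishes where $|c|=0$,
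\begin{equation}
  \label{eq:shells}
  \sum_j\phi_j(z)=\rho_f(c;z),
  \qquad
  \sum_j2^jb_j(z)\le|c|(x)\,\dep_f(x).
\end{equation}

\emph{Counting restrictions.}
Let $k$ be the length of $f$, and let $k_j=\min\{k,2^{j+1}-1\}$.  The pair
$(\phi_j,b_j)$ is determined by $k_j$, the first $k_j$ rules of $f$, its
default label, and $c$.  Indeed, if $k_j<2^{j+1}-1$, these data include all
of $f$.  Otherwise an input has depth below $2^{j+1}$ exactly when one of the
first $k_j$ rules applies to it.  By Lemma~\ref{lem:rules}, as $f$ and $c$
vary, the pairs $(\phi_j,b_j)$ have at most
\[
  N_j=2\cdot2^{j+1}\cdot e^{2^{j+1}\Lambda}
\]
restrictions to any $2n$ examples.

\emph{One range of depths.}
Apply Lemma~\ref{lem:swap} with $\theta_j=2^j\lambda\le1$.  By Jensen's
inequality, the expectation over the second sample can be moved inside the
exponential and the supremum, which gives
\[
  \E\exp\Bigl(\frac{2\theta_jn}9\,\sup_{f,c}
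  \bigl(\E\phi_j-\Ehat[\phi_j+\theta_jb_j]\bigr)\Bigr)\le N_j .
\]
By Markov's inequality, except with probability $2^{-j-1}\delta$, all $f$ and
$c$ satisfy
\[
  \E\phi_j-\Ehat[\phi_j+\theta_jb_j]
  \le\frac{9\log(2^{j+1}N_j/\delta)}{2\theta_jn}
  \le\frac9{2\lambda n}\Bigl(3\Lambda+2^{-j}\log\frac1\delta\Bigr).
\]
The last step uses $(2j+3)\log2\le2^j\Lambda$, which holds since
$\Lambda\ge3$.

\emph{Summing the ranges.}
The failure probabilities sum to at most $\delta$, and there are at most
$\log_2(2K)$ values of $j$.  Adding the inequalities and
using~\eqref{eq:shells} gives
\[
  s_f(c)-G_f(c)\le\frac9{2\lambda n}
  \Bigl(3\Lambda\log_2(2K)+2\log\frac1\delta\Bigr),
\]
which implies the claim.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the instances of Section~\ref{sec:lower}, with $N$ to be chosen and the
table $\tau$ uniformly random.  The oracle answers with the maximizing pair
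$(g_i,h_j)$ whose indices come first in lexicographic order.  We let it
disclose $i$, $j$, and the whole row $\tau_j$, which can only help the
learner.  Fix the internal randomness of the learner.  Its output is then a
function of its sample, of the sequence of returned indices, and of the
disclosed rows.

We may assume that the sample has size exactly $n$, so it takes at most
$(2kN)^n$ values.  There are at most $k^{2k}$ sequences of fewer than $k$
index pairs.  Fix $j\in[k]$ and all rows other than $\tau_j$.  Let $\cQ_j$ be
the set of outputs that the learner produces from some sample and some
sequence of answers that does not involve $h_j$.  This set does not depend on
$\tau_j$, and $|\cQ_j|\le(2kN)^nk^{2k}$.

Write $Q_x(v)$ for the probability that a predictor $Q$ outputs $v$ at $x$.
Since $h_j$ makes no error on $g_j$,
\[
  \Err(Q)\ge\frac1{kN}\sum_{a=1}^NQ_{(j,a)}(-\tau_{j,a}).
\]
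For a fixed $Q$, the summands are independent, lie in $[0,1]$, and have mean
$1/2$.  Put $\gamma=1/2-k\varepsilon>0$.  By~\eqref{eq:mcd}, the probability
over $\tau_j$ that $\Err(Q)\le\varepsilon$ is at most $e^{-2\gamma^2N}$.

In any execution with fewer than $k$ calls, some $h_j$ is not returned, and
the output then belongs to $\cQ_j$.  A union bound over $j$ and over $\cQ_j$
bounds the probability of success by
\[
  k\,(2kN)^n\,k^{2k}\,e^{-2\gamma^2N}.
\]
This is less than $1-\delta$ for large $N$.  The bound holds for every value
of the learner's randomness, and therefore on average over it.  Hence some
fixed table $\tau$ has success probability less than $1-\delta$.
\end{proof}

\section{Proofs of the symmetrization lemmas}
\label{app:sym}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Write $\rho_i=\rho_f(\cdot\,;Z_i)$, and let $\rho'_i$ be independent copies.
By Jensen's inequality, the symmetry of $\rho_i-\rho'_i$, and the convexity
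of the supremum,
\begin{align*}
  \E\sup(A\pm\xi)
  &\le\E\sup\Bigl(A+\sum_i\sigma_i(\rho_i-\rho'_i)\Bigr)\\
  &\le\frac12\,\E\sup\Bigl(A+2\sum_i\sigma_i\rho_i\Bigr)
     +\frac12\,\E\sup\Bigl(A-2\sum_i\sigma_i\rho'_i\Bigr)
  =\E\sup\Bigl(A+2\sum_i\sigma_i\rho_i\Bigr).
\end{align*}
By~\eqref{eq:payoff}, $\rho_i=a_i\chi_{u_i}$ with $|a_i|\le1$.  Given the
examples, the quantity $\E_\sigma\sup(A+2\sum_i\sigma_ia_i\chi_{u_i})$ is an
even convex function of each $a_i$.  It is therefore nondecreasing in
$|a_i|$, and we may replace the $a_i$ by $1$ one at a time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $\alpha=2\theta/9$.  Exchange $Z_i$ and $Z'_i$ with probability $1/2$,
independently for each $i$; this preserves the joint law.  Condition on the
$2n$ points before the exchanges, and bound the exponential of the supremum
by the sum of the exponentials over the at most $N$ restrictions.

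Fix a restriction and an index $i$.  Write $\phi,b$ for the values at $Z_i$
and $\phi',b'$ for those at $Z'_i$.  After the random exchange, the $i$th
summand is distributed as
\[
  -\frac\theta2(b+b')+\sigma y,
  \qquad\text{where}\quad y=\phi'-\phi+\frac\theta2(b'-b).
\]
We have $|y|\le\frac32(b+b')$ and $b+b'\le2$, so $y^2\le\frac92(b+b')$.
Using $\cosh(t)\le e^{t^2/2}$,
\[
  \E_\sigma\exp\Bigl(-\frac{\alpha\theta}2(b+b')+\alpha\sigma y\Bigr)
  \le\exp\Bigl((b+b')\Bigl(\frac{9\alpha^2}4-\frac{\alpha\theta}2\Bigr)\Bigr)
  =1 .
\]
The exchanges are independent, so each restriction contributes at most $1$ to
the expectation.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ardeshir et~al.(2026)]{ardeshir2026}
N.~Ardeshir, S.~Deng, D.~Hsu, and J.~Liu.
Group-realizable multi-group learning by minimizing empirical risk.
arXiv:2601.16922, 2026.

\bibitem[Bergam et~al.(2026)]{bergam2026}
N.~Bergam, S.~Deng, and D.~Hsu.
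A one-inclusion graph approach to multi-group learning.
arXiv:2603.23208, 2026.

\bibitem[Blum and Lykouris(2020)]{blum2020}
A.~Blum and T.~Lykouris.
Advancing subgroup fairness via sleeping experts.
In \emph{Innovations in Theoretical Computer Science}, 2020.

\bibitem[Buzaglo and Hazan(2026)]{buzaglo2026}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial
outputs.
arXiv:2609.33760, 2026.

\bibitem[Cesa-Bianchi and Shamir(2011)]{cesabianchi2011}
N.~Cesa-Bianchi and O.~Shamir.
Efficient online learning via randomized rounding.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Chatterjee(2005)]{chatterjee2005}
S.~Chatterjee.
A simple invariance theorem.
arXiv:math/0508213, 2005.

\bibitem[Deng et~al.(2024)]{deng2024}
S.~Deng, D.~Hsu, and J.~Liu.
Group-wise oracle-efficient algorithms for online multi-group learning.
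arXiv:2406.05287, 2024.

\bibitem[Dudley(1978)]{dudley1978}
R.~M. Dudley.
Central limit theorems for empirical measures.
\emph{Annals of Probability}, 6(6):899--929, 1978.

\bibitem[Globus-Harris et~al.(2022)]{globusharris2022}
I.~Globus-Harris, M.~Kearns, and A.~Roth.
An algorithmic framework for bias bounties.
In \emph{ACM Conference on Fairness, Accountability, and Transparency}, 2022.

\bibitem[Golea et~al.(1997)]{golea1997}
M.~Golea, P.~Bartlett, W.~S. Lee, and L.~Mason.
Generalization in decision trees and DNF: Does size matter?
In \emph{Advances in Neural Information Processing Systems}, 1997.

\bibitem[Kac(1947)]{kac1947}
M.~Kac.
On the notion of recurrence in discrete stochastic processes.
\emph{Bulletin of the American Mathematical Society}, 53:1002--1010, 1947.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
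\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University
Press, 1989.

\bibitem[Noarov and Roth(2026)]{noarov2026}
G.~Noarov and A.~Roth.
Optimal deterministic multicalibration and omniprediction.
arXiv:2606.20557, 2026.

\bibitem[Okoroafor(2026a)]{okoroafor2026multigroup}
P.~Okoroafor.
Sample-optimal multi-group learning with an ERM oracle.
arXiv:2610.15916, 2026a.

\bibitem[Okoroafor(2026b)]{okoroafor2026calibration}
P.~Okoroafor.
The sample complexity of multicalibration with an ERM oracle.
arXiv:2610.14363, 2026b.

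\bibitem[Rakhlin et~al.(2012)]{rakhlin2012}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and randomize: From value to algorithms.
In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Rothblum and Yona(2021)]{rothblum2021}
G.~N. Rothblum and G.~Yona.
Multi-group agnostic PAC learnability.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Sauer(1972)]{sauer1972}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Sun et~al.(2026)]{sun2026}
H.~Sun, E.~Chzhen, L.~Ganassali, and G.~Stoltz.
A general condition for fast rates in multi-group learning.
arXiv:2610.26198, 2026.

\bibitem[Tosh and Hsu(2022)]{tosh2022}
C.~Tosh and D.~Hsu.
Simple and near-optimal algorithms for hidden stratification and multi-group
learning.
In \emph{International Conference on Machine Learning}, 2022.

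\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Voitovych et~al.(2026)]{voitovych2026}
S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty.
Oracle-efficient and parameter-free agnostic smoothed online learning.
arXiv:2610.10499, 2026.

\bibitem[Wu et~al.(2024)]{wu2024}
C.~Wu, J.~Sima, and W.~Szpankowski.
Oracle-efficient hybrid online learning with unknown distribution.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Zhang et~al.(2026)]{zhang2026}
L.~Zhang, D.~Hsu, and S.~Balakrishnan.
ShakyPrepend: A multi-group learner with improved sample complexity.
arXiv:2603.07319, 2026.

\end{thebibliography}

\end{document}
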